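# A Few Extra Writes Parallelize Every Distribution in Computationally Unrestricted Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion language model (DLM) draws the tokens of each round independently. It can compensate for this by writing chain-of-thought (CoT) tokens or by revising earlier tokens. We determine, up to logarithmic factors, how many such extra writes parallel decoding requires in the worst case. The unmasking policy is deterministic, the computation in a round is unrestricted, and the total variation error is a constant at most $1/2$. We show that every distribution on $n$ tokens from a vocabulary of size $q$ can be sampled in $D$ rounds with $\widetilde O(n/D)$ CoT positions and $\widetilde O(n/D)$ revisions, for all $3\le D\le n$. Here $\widetilde O$ hides powers of $\log(qD)$. Conversely, $\widetilde\Omega(n/D)$ extra writes are necessary for all $3\le D\le cn/\log n$, where $c>0$ is a constant. In general, the revisions cannot be replaced by CoT. For a uniform permutation of $n$ symbols, $\sqrt n$ rounds and $\widetilde O(\sqrt n)$ extra writes suffice, whereas $\sqrt n$ rounds without revision require $(1/2-o(1))n$ CoT positions. A linear requirement of this kind needs a large vocabulary, since $\widetilde O(n(q^2/D)^{1/3})$ CoT positions always suffice without revision. Our upper bounds concern expressivity and do not give efficient predictors.

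## 1 Introduction

Diffusion language models (DLMs) save sequential computation by filling many positions in one round. Tokens written together are conditionally independent, so a large batch can miss dependencies in the target. Two mechanisms can restore them. Chain-of-thought (CoT) positions hold shared information that is discarded at the end, and revision replaces a token that has already been written.

Jiang et al. (2026) showed that revision saves rounds when each round is an $\mathsf{AC}^0$ computation. Anonymous (2026) extended this separation to the input–output pairs of all binary regular languages outside $\mathsf{AC}^0$, and showed that a near-linear CoT budget is needed to close it. That work asks whether the advantage of revision survives improvements to the rest of the model. Its CoT bound does not answer this question, because a predictor that can run the automaton samples these pairs in two rounds without revision. For unrestricted predictors, it proves an $\Omega(\log n)$ round lower bound under a constant CoT budget. Wen et al. (2026) prove much larger round lower bounds, but allow neither CoT nor revision.

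We study the limits that remain when computation is free. A DLM with $K$ CoT positions and $R$ revisions writes at most $K+R$ tokens beyond its output. About $n$ extra writes trivially suffice, since the model can write a random seed and then compute the output from it. We ask how many are needed in $D$ rounds, and whether the two kinds of extra write are interchangeable.

Our main result (Theorem 3.1) is that $K+R=\widetilde O(n/D)$ suffices for **every** distribution at constant error. Moreover, all revisions take place in one final round. Theorem 4.1 gives a matching lower bound for $D\le cn/\log n$, already for binary targets. In this range, the worst-case tradeoff is therefore

$$
(\text{rounds})\times(\text{extra writes})=\widetilde\Theta(n).
$$

We next show that a few revisions can accomplish more than a long CoT (Theorem 4.2). Without revision, a uniform permutation of $n$ symbols requires $\Omega(n)$ rounds even with $O(n/\log n)$ CoT positions. In $n^{1-\delta}$ rounds it requires $(\delta-o(1))n$ CoT positions, although $\widetilde O(n^\delta)$ extra writes suffice with revision. These lower bounds hold for every predictor architecture.

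Finally, we show that this effect depends on the vocabulary size $q$ (Theorem 5.1). Without revision, $\widetilde O(n(q^2/D)^{1/3})$ CoT positions suffice for every distribution. Thus every binary distribution can be sampled without revision in $n^{3/4}$ rounds with $\widetilde O(n^{3/4})$ CoT positions. We do not know the optimal exponent in this last bound.

**Table 1:** Bounds for unrestricted computation and constant error. Starred rows measure KL error and average rounds.

| Target | Revision | Bound | Reference |
|---|---|---|---|
| Uniform word in $0^*1^*$ | no | $D=\Omega(\log n)$ if $K=O(1)$ | Anonymous (2026) |
| Binary codebook mixture* | no | $D=\Theta(n/\log n)$ if $K=0$ | Wen et al. (2026) |
| Uniform permutation* | no | $D=\Theta(n)$ if $K=0$ | Wen et al. (2026) |
| Every distribution | yes | $K+R=\widetilde O(n/D)$ | Theorem 3.1 |
| Some binary distribution | yes | $K+R=\widetilde\Omega(n/D)$ if $D\le cn/\log n$ | Theorem 4.1 |
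| $n/q$ uniform permutations | no | $K\ge n(\ln(q/D)-8)/\ln q$ | Theorem 4.2 |
| Every distribution | no | $K=\widetilde O(n(q^2/D)^{1/3})$ | Theorem 5.1 |

The main obstacle is a square-root loss. Decoding $D$ random batches has KL error $\widetilde O(n/D)$ (Chen et al., 2025; Lavenant & Zanella, 2025). Repairing this error by a coupling and Pinsker's inequality gives only $\widetilde O(n/\sqrt D)$ revisions. We instead absorb weak dependencies into the random choice of which positions to decode, and use revision only for large discrepancies. A potential argument shows that these choices carry little information about the output, so a short CoT can supply them.

## 2 Preliminaries

### 2.1 DLM sampling model

We use the decoding process of Anonymous (2026) with a vocabulary $V=\{0,\dots,q-1\}$, where $q\ge2$. There are $n$ output positions and $K$ CoT positions, all initially equal to the mask $\mathtt M$. In each of $D$ rounds, a deterministic policy reads the sequence and selects some positions. The predictor then draws a token at each selected position, independently given the current sequence. No mask may remain at the end.

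Selecting an unmasked position counts as one **revision**. A **$(D,K,R)$-DLM** makes at most $R$ revisions on every run, and $R=0$ means that it has no revision. It **$\epsilon$-samples** $P$ if its output law $Q$ satisfies $d_{\rm TV}(P,Q)\le\epsilon$.

**Remark.** Throughout, the policy and predictor are arbitrary functions and may depend on $P$. In particular, the predictor need not return the conditional marginals of $P$. All randomness comes from written tokens.

### 2.2 Information measures

Logarithms and entropies are natural, and $H_b$ denotes binary entropy. We write

$$
\mathrm{Aff}(P,Q)=\sum_x\sqrt{P(x)Q(x)},\qquad \mathrm{Hel}^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2.
$$

We use the standard facts that $\mathrm{Hel}$ is a metric, that $\mathrm{Hel}^2=2-2\,\mathrm{Aff}\le\mathrm{KL}$, and that

$$
1-d_{\rm TV}\le\mathrm{Aff}\le\sqrt{2(1-d_{\rm TV})}. \tag{1}
$$

We also use the variational inequality

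$$
\mathbb E_P\,\varphi\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Q\,e^{\varphi}. \tag{2}
$$

### 2.3 Probes

Let $X\sim P$ on $V^n$, and let $\mu_j$ be the law of $X_j$. A **probe** is a pair $(J,X_J)$ with a fresh uniform index $J\in[n]$. Let $Z_0,Z_1,\dots$ be probes of the same $X$, and let $\mu$ be the law of one probe. Define

$$
\begin{aligned}
h_i(P)&=H(Z_1,\dots,Z_i)-i\ln n,\\
g_i(P)&=I(Z_0;Z_1,\dots,Z_i),\\
\gamma_i(P)&=\mathrm{Hel}^2\big(\mathrm{Law}(Z_0,\dots,Z_i),\ \mu\otimes\mathrm{Law}(Z_1,\dots,Z_i)\big).
\end{aligned}
$$

Then $0\le h_i\le i\ln q$ and $0=g_0\le g_1\le\cdots$. Let $Z$ and $Z'$ be disjoint groups of $k$ and $i$ probes, neither containing $Z_0$. Exchangeability and the chain rule give

$$
\mathrm{KL}(\mathrm{Law}(Z)\|\mu^{k})\le kg_k,\qquad I(Z;Z')\le kg_{i+k},\qquad I(Z_0;Z\mid Z')=g_{i+k}-g_i. \tag{3}
$$

An **observation** is a finite-valued random variable $U$ jointly distributed with $X$. We write $P|U$ for the posterior law of $X$. For fresh probes,

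$$
h_i(P)-\mathbb E\,h_i(P|U)=I(U;Z_1,\dots,Z_i)\ge0. \tag{4}
$$

## 3 Sampling Every Distribution with Few Extra Writes

**Theorem 3.1.** *Let $3\le D\le n$ and $0<\epsilon\le1/2$. Every distribution on $V^n$ is $\epsilon$-sampled by a computationally unrestricted $(D,K,R)$-DLM with*

$$
K=O\!\left(\frac{n\ln^5(qD)}{\epsilon D}\right),\qquad R=O\!\left(\frac{n\ln^4(qD)}{\epsilon D}\right).
$$

*The constants are absolute, and all revisions occur in the last round in which the DLM writes.*

A two-bit target shows how the square-root loss can be avoided.

**Example.** Let two fair bits agree with probability $(1+\delta)/2$, where $0\le\delta\le1/2$. Drawing them independently and correcting the result takes $\delta/2$ revisions on average. Instead, toss a fair coin. On heads, draw both bits independently. On tails, draw the first bit and postpone the second, which will agree with it with probability $(1+2\delta)/2$. The mixture is exactly the target. The coin has only $O(\delta^2)$ mutual information with the output, and this information will determine the CoT cost.

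### 3.1 Proof by reduction

We first let the decoder receive advice of any length, charging only for what the advice reveals about the output.

**Definition 3.2 (Plan).** A $T$-stage plan for $P$ is a finite joint law of $X\sim P$ and histories $\mathcal H_0=\varnothing,\mathcal H_1,\dots,\mathcal H_T$. Stage $t$ appends three items to the history:

1. Advice $A_t$, which together with $\mathcal H_{t-1}$ determines a set $S_t$ of previously undrafted positions.
2. A draft $Y_{S_t}\in V^{S_t}$, whose symbols are independent given $(\mathcal H_{t-1},A_t)$.
3. The true values $X_{S_t}$.

Set $Y_j=\mathtt M$ at positions that are never drafted. The **cost** and **defect** of the plan are

$$
\mathcal I=\sum_t I(X;A_t\mid\mathcal H_{t-1}),\qquad \rho=\mathbb E\,|\{j:Y_j\ne X_j\}|.
$$

The plan is **faithful** if $Y_{S_t}=X_{S_t}$ always holds.

**Proposition 3.3.** *Let $D\ge3$ and $0<\epsilon\le1/2$. If $P$ has a $(D-2)$-stage plan, then $P$ is $\epsilon$-sampled by a $(D,K,R)$-DLM with*

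$$
K=O\big((\mathcal I+\rho\ln(qD)+n/D+1)/\epsilon\big),\qquad R\le4\rho/\epsilon.
$$

*It revises only in its last active round. If the plan is faithful, then $R=0$.*

Appendix A proves this by replacing all the advice with one short seed. To build a plan, we repeatedly take $k$ probes and select some of them for drafting. The selection may depend on their values, but only weakly.

**Definition 3.4 (Selection).** Let $Z=(Z_1,\dots,Z_k)$ be probes with indices $J=(J_1,\dots,J_k)$. A selection of rate $a$ consists of bits $B\in\{0,1\}^k$ and a symbol $\widehat X_i$ for each $i$ with $B_i=1$. They are generated from $Z$ and fresh randomness, and satisfy:

- **(S1)** Given $(J,B)$, the symbols $\widehat X_i$ are independent with laws $\mu_{J_i}$.
- **(S2)** $\Lambda:=\mathbb E\,\mathrm{KL}(\mathrm{Law}(B\mid Z)\,\|\,\mathrm{Ber}(a)^k)\le6kg_k$.
- **(S3)** The expected number of selected $i$ with $\widehat X_i\ne X_{J_i}$ is at most $6kg_k$.

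The selection is faithful if no such mismatch ever occurs. Note that $I(B;Z)\le\Lambda$.

**Lemma 3.5.** *Every distribution has a selection of rate $1/2$ for every $k$.*

*Proof.* Write $\xi_i=X_{J_i}$. At step $i$, let $\nu$ be the law of $\xi_i$ given $(J,\xi_{<i})$, and let $\pi=\mu_{J_i}$. Then $\mathbb E\,\mathrm{Hel}^2(\nu,\pi)\le g_{i-1}\le g_k$. Choose a distribution $\nu^+$ satisfying, pointwise,

$$
\min(\pi,2\nu)\le\nu^+\le\min(\max(\pi,\nu),2\nu).
$$

It exists because the left side has total mass at most one and the right side has total mass at least one. It also satisfies $|\nu^+-\nu|\le\min(\nu,|\pi-\nu|)$.

Set $B_i=1$ with probability $\nu^+(\xi_i)/(2\nu(\xi_i))$. In that case, obtain $\widehat X_i$ from $\xi_i$ through a maximal coupling of $\nu^+$ and $\pi$. Given $J$ and all earlier values and choices, $B_i$ is fair, and $\widehat X_i\sim\pi$ when $B_i=1$. This proves (S1).

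Since $\mathrm{KL}(\mathrm{Ber}(b)\|\mathrm{Ber}(1/2))\le(2b-1)^2$, step $i$ contributes to $\Lambda$ at most the expectation of

$$
\sum_{v:\nu(v)>0}\frac{\min(\nu(v),|\pi(v)-\nu(v)|)^2}{\nu(v)}\le6\,\mathrm{Hel}^2(\nu,\pi).
$$

Here we used $\min(1,|x-1|)^2\le6(\sqrt x-1)^2$. Its mismatch probability is at most

$$
\sum_v(\pi(v)-2\nu(v))^+\le2\,\mathrm{Hel}^2(\nu,\pi),
$$

because $2(\sqrt x-\sqrt y)^2-(x-2y)=(\sqrt x-2\sqrt y)^2\ge0$. Summing over $i$ proves (S2) and (S3). ∎

Call a distribution **$p$-bounded** if every nonzero $\mu_j(v)$ is at least $p$. Every distribution is $0$-bounded.

**Proposition 3.6.** *Let $3\le D\le n$, $0\le p\le1/2$ and $0<a\le1/2$. Suppose that every $p$-bounded distribution on $V^n$ has a selection of rate $a$ for every $k$. Then every distribution on $V^n$ has a $(D-2)$-stage plan with*

$$
\rho=O\!\left(\frac{n\ln^4(qD)}{a^2D}\right),\qquad \mathcal I=O\!\left(\frac{n\ln^4(qD)}{a^2D}\right)+nqH_b(p).
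$$

*The plan is faithful if the selections are.*

*Proof of Theorem 3.1.* By Lemma 3.5, Proposition 3.6 applies with $p=0$ and $a=1/2$. Apply Proposition 3.3 to the resulting plan. ∎

### 3.2 Bounding the total cost

It remains to prove Proposition 3.6. Each selection costs $O(kg_k)$, and we must bound the sum of these costs. The usual telescoping argument for random batches is unavailable, because a selection deliberately hides the dependence among the chosen tokens. We use a dichotomy instead. If additional probes reveal substantially more dependence, then drafting decreases a potential. Otherwise, a cheap piece of advice decreases a second potential.

Fix

$$
\begin{gathered}
T=D-2,\qquad \eta=D^{-2},\qquad \ell=2+2\ln(qD^2),\\
k=\left\lceil\frac{4n\ln D}{aT}\right\rceil,\qquad L=\left\lceil\frac{168\,\ell^2}{a}\right\rceil,\qquad m=Lk.
\end{gathered}
$$

**Lemma 3.7.** *For every distribution and every $i$, we have $g_i\le\ell\gamma_i+\eta$.*

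This comparison is proved in Appendix A. The next lemma measures the progress made by drafting. Write $Z_B$ for the selected probes.

**Lemma 3.8.** *Let $Z'$ consist of $m$ fresh probes. Every selection of rate $a$ satisfies*

$$
I(B,Z_B;Z')\ge ak\gamma_m-19kg_k.
$$

*Proof.* Put $r_i=\Pr[Z_0=z\mid Z']/\mu(z)$, evaluated at $z=Z_i$, and let $\Sigma=\sum_{i:B_i=1}\ln r_i$.

Consider the reference law in which $B$ and $Z'$ keep their marginals and are independent, while the selected probes are drawn independently from $\mu$. Under this law, $\mathbb E\,e^\Sigma=1$. By (2) and (3),

$$
\begin{aligned}
\mathbb E\,\Sigma&\le I(B,Z_B;Z')+\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z\mid B)\|\mu^k)\\
&\le I(B,Z_B;Z')+kg_k+\Lambda.
\end{aligned}
$$

For a lower bound, condition on $(Z,Z')$. Apply (2) to $-\Sigma/2$ with reference law $\mathrm{Ber}(a)^k$ for $B$, and then average. This gives

$$
-\tfrac12\mathbb E\,\Sigma\le\Lambda+\sum_i\mathbb E\ln\big(1+a(r_i^{-1/2}-1)\big)\le\Lambda-\tfrac12ak\gamma_m,
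$$

since $\mathbb E\,r_i^{-1/2}=1-\gamma_m/2$. Combine the two bounds and use (S2). ∎

Let $N(P)$ count the pairs $(j,v)$ with $0<\mu_j(v)<1$. Define

$$
\Phi(P)=2m\,h_1(P)+H_b(p)\,N(P).
$$

Neither term increases in expectation under an observation. Call $P$ **stable** if every observation $U$ satisfies

$$
I(U;X)\ge\Phi(P)-\mathbb E\,\Phi(P|U).
$$

**Lemma 3.9.** *Every $P$ has an observation $W$ whose posteriors are all stable and for which $I(W;X)\le\Phi(P)-\mathbb E\,\Phi(P|W)$.*

*Proof.* Minimize $\sum_w\theta_w(\Phi(P_w)-H(P_w))$ over finite convex decompositions $P=\sum_w\theta_wP_w$. The function $\Phi-H$ is bounded and lower semicontinuous. By Carathéodory's theorem, $q^n+1$ components suffice, so compactness gives a minimizer. Let $W$ be its component label. An unstable component of positive weight could be split to lower the objective. Comparison with the trivial decomposition gives the stated inequality. ∎

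**Lemma 3.10.** *Every stable distribution is $p$-bounded and satisfies $g_k\le2\eta$ or $\gamma_m\ge20g_k/a$.*

*Proof.* If $0<\mu_j(v)<p$, then observing $\mathbf 1[X_j=v]$ costs less than $H_b(p)$ and lowers $N$ by at least one. This contradicts stability.

Now suppose that $g:=g_k>2\eta$ and $\gamma_m<20g/a$. Lemma 3.7 gives

$$
\gamma_k\ge\frac g{2\ell},\qquad g_m\le\frac{21\ell g}{a}\le\frac{Lg}{8\ell}.
$$

Hence some $i\in\{0,k,\dots,(L-1)k\}$ satisfies $g_{i+k}-g_i\le g/(8\ell)$.

Take disjoint groups $Z$ and $Z'$ of $k$ and $i$ probes. Draw $U$ from $\mathrm{Law}(Z\mid Z')$, independently of everything else given $Z'$. By (3),

$$
I(U;X)\le I(U;Z')=I(Z;Z')\le kg_m\le\frac{mg}{8\ell}.
$$

The KL divergence between the laws of $(Z_0,Z,Z')$ and $(Z_0,U,Z')$ equals $I(Z_0;Z\mid Z')$, which is at most $g/(8\ell)$. Also, $U$ and $Z$ have the same law. The Hellinger triangle inequality therefore gives

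$$
\begin{aligned}
\frac g{2\ell}\le\gamma_k&\le2\,\mathrm{Hel}^2\big(\mathrm{Law}(Z_0,Z),\mathrm{Law}(Z_0,U)\big)+2I(Z_0;U)\\
&\le\frac g{4\ell}+2I(Z_0;U).
\end{aligned}
$$

Thus $I(Z_0;U)\ge g/(8\ell)$. By (4), observing $U$ lowers $\Phi$ in expectation by at least $2mg/(8\ell)>I(U;X)$. This again contradicts stability. ∎

*Proof of Proposition 3.6.* If $k>n$, the plan that drafts nothing meets the bounds. Assume $k\le n$.

**The plan.** At stage $t$, apply Lemma 3.9 to $P|\mathcal H_{t-1}$ and observe $W_t$. The posterior $P_t$ is stable and hence $p$-bounded. Draw a selection for $P_t$, and use $A_t=(W_t,J,B)$ as advice. Let $S_t$ consist of the undrafted positions among the selected indices. At each such position, draft the symbol $\widehat X_i$ from its first selected occurrence. Property (S1) makes this a valid stage. The history $\mathcal H_t$ determines $Z_B$, because it records the true values at all drafted positions.

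**Total dependence.** By (4) and Lemmas 3.8 and 3.10, passing from $P_t$ to $P|\mathcal H_t$ lowers $h_m$ in expectation by at least $kg_k(P_t)-2k\eta$. Observing $W_t$ cannot raise $h_m$ in expectation. Therefore

$$
\sum_t\mathbb E\,kg_k(P_t)\le m\ln q+2Tk\eta\le2m\ln q. \tag{5}
$$

**Cost.** By Lemma 3.9, the costs of the observations $W_t$ telescope to at most $\Phi(P)\le2m\ln q+nqH_b(p)$. Given $(\mathcal H_{t-1},W_t)$, the remaining advice costs $I(X;B\mid J)\le I(Z;B)\le\Lambda_t$. Hence (S2) and (5) give

$$
\mathcal I\le14m\ln q+nqH_b(p).
$$

**Defect.** By (S3) and (5), the expected number of wrong drafts is at most $12m\ln q$. Let $u_t$ count the positions still undrafted after stage $t$.

Condition on $(\mathcal H_{t-1},W_t)$. Let $G\subseteq[k]$ be the set of first occurrences of undrafted positions in $J$. Then

$$
\mathbb E|G|=u_{t-1}\big(1-(1-1/n)^k\big)\ge\frac{k\,u_{t-1}}{2n}.
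$$

Applying (2) to $-\sum_{i\in G}B_i$, conditionally on $Z$, yields

$$
\mathbb E\sum_{i\in G}B_i\ge\frac a2\,\mathbb E|G|-\Lambda_t.
$$

Consequently $\mathbb E\,u_t\le(1-ak/(4n))\,\mathbb E\,u_{t-1}+\mathbb E\,\Lambda_t$. Our choice of $k$ gives $\mathbb E\,u_T\le n/D+12m\ln q$, so $\rho\le n/D+24m\ln q$.

Finally, $m\ln q=O(n\ln^4(qD)/(a^2D))$. ∎

## 4 Limits of Parallel Decoding

### 4.1 The number of extra writes is tight

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for all $q\ge2$ and $3\le D\le cn/\ln n$. Some distribution on $\{0,1\}^n\subseteq V^n$ can be $\tfrac12$-sampled by a $(D,K,R)$-DLM only if*

$$
K+R\ge\frac{cn}{D\ln^2(qD)}.
$$

A **plain decoder** has neither CoT nor revision, although its choices may depend on the whole history. Let $\alpha_D(P)$ be the supremum of $\mathrm{Aff}(P,Q)$ over the output laws of $D$-round plain decoders. Appendix B proves three facts:

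- **Lemma B.1.** The output of a $(D,K,R)$-DLM has affinity at most $\binom{n+R}{R}q^{K+R}\alpha_D(P)$ with $P$.
- **Lemma B.2.** The quantity $\alpha_D$ is multiplicative over independent blocks.
- **Lemma B.3.** For some $b=O(D\ln D)$, a distribution on $b$ bits has $\alpha_D\le1/2$.

*Proof of Theorem 4.1.* Take $\lfloor n/b\rfloor$ independent copies of the distribution in Lemma B.3, and pad with zeros. For small enough $c$, we have $n\ge4b$. By (1) and the first two lemmas,

$$
\frac12\le\binom{n+R}{R}q^{K+R}\,2^{-\lfloor n/b\rfloor}.
$$

For every $x>0$, the binomial theorem gives

$$
\ln\binom{n+R}{R}\le R\ln(1/x)+(n+R)x. \tag{6}
$$

Taking $x=1/(8b)$ and using $\lfloor n/b\rfloor-1\ge n/(2b)$, we obtain $(K+R)\ln(24bq)\ge n/(5b)$. ∎

### 4.2 A long CoT cannot replace a few revisions

For $q$ dividing $n$, let $\mathrm{Perm}_{q,n}$ be the law of $n/q$ independent uniform permutations of $V$, written in consecutive blocks.

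**Theorem 4.2.** *If a $(D,K,R)$-DLM $\tfrac12$-samples $\mathrm{Perm}_{q,n}$, then*

$$
(K+R)\ln q+(q+1)\ln\binom{n+R}{R}\ge n\Big(\ln\frac qD-8\Big).
$$

*In particular, without revision, $K\ge n(\ln(q/D)-8)/\ln q$.*

Tokens drawn together within a block must avoid collisions. Without revision, this forces their distributions to have nearly disjoint supports, and the CoT must supply the entropy that is lost. The full proof is in Appendix C.

**Corollary 4.3.** *Consider $\tfrac12$-sampling with unrestricted computation.*

1. *For $\mathrm{Perm}_{n,n}$ and a fixed $0<\delta<1$, a DLM with $\lfloor n^{1-\delta}\rfloor$ rounds needs only $K+R=\widetilde O(n^\delta)$. Without revision, it needs $K\ge(\delta-o(1))n$.*
2. *For $\mathrm{Perm}_{n,n}$, two rounds suffice with $n$ revisions and no CoT. Without revision, $K=O(n/\ln n)$ forces $D=\Omega(n)$.*
3. *If $q=\lceil e^{10}D\rceil$ divides $n$, then sampling $\mathrm{Perm}_{q,n}$ with $K\le n/(2\ln q)$ requires $R=\Omega(n/(D\ln q))$.*

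*Proof.* Part 1 combines Theorems 3.1 and 4.2. For part 2, draw a uniform string in $V^n$ and overwrite it through a map onto the permutations whose fibers differ in size by at most one. The error is at most $n!/n^n\le1/2$. The lower bound is Theorem 4.2. For part 3, use (6) with $x=1/(q+1)$ in Theorem 4.2 to obtain $n\le K\ln q+O(Rq\ln q)$. ∎

Part 3 shows that the revision count in Theorem 3.1 cannot be substantially reduced in general, even with a near-linear CoT budget.

## 5 Removing Revision for Small Vocabularies

The bound for $R=0$ in Theorem 4.2 becomes empty once $D\ge q$. We show that a threshold polynomial in $q$ applies to all distributions.

**Theorem 5.1.** *Let $3\le D\le n$ and $0<\epsilon\le1/2$. Every distribution on $V^n$ is $\epsilon$-sampled by a computationally unrestricted $D$-round DLM without revision with*

$$
K=O\!\left(\frac n\epsilon\Big(\frac{q^2}{D}\Big)^{1/3}\ln^5(qD)\right).
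$$

Fix $0<\delta<1$ and the error, and allow $\delta n$ CoT positions. Theorem 5.1 then shows that $O(q^2\,\mathrm{polylog}\,q)$ rounds suffice, independently of $n$. When $q$ divides $n$, Theorem 4.2 shows that $\Omega(q^{1-\delta})$ rounds can be necessary.

For the proof, we need a selection that never drafts a wrong symbol. We choose its bits from last to first, so that each choice accounts for the conditioning imposed by those already made.

**Lemma 5.2.** *For $0<p\le1/2$, every $p$-bounded distribution has a faithful selection of rate $a=p/48$ for every $k$.*

*Proof.* Write $\xi_i=X_{J_i}$ and $\pi_i=\mu_{J_i}$. For $i=k,k-1,\dots,1$, let $\nu_i$ be the law of $\xi_i$ given $(J,\xi_{<i},B_{>i})$. Call $i$ *open* if $\nu_i\ge\pi_i/2$ pointwise. If $i$ is open, set $B_i=1$ with probability

$$
b_i=a\,\pi_i(\xi_i)/\nu_i(\xi_i)\le2a.
$$

Otherwise, set $b_i=0$ and $B_i=0$. Take $\widehat X_i=\xi_i$.

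Given $(J,\xi_{<i},B_{>i})$ and $B_i=1$, the symbol $\xi_i$ has law $\pi_i$. The bits $B_{<i}$ are generated from $(J,\xi_{<i},B_{\ge i})$ and fresh randomness. Conditioning on them therefore preserves this law, which proves (S1). Property (S3) is immediate.

The chain rule gives $\Lambda=\sum_i\mathbb E\,\mathrm{KL}(\mathrm{Ber}(b_i)\|\mathrm{Ber}(a))$. At an open index, bound KL by the $\chi^2$ divergence and average over $\xi_i\sim\nu_i$. The contribution is at most

$$
2a\sum_{v:\pi_i(v)>0}\frac{(\pi_i(v)-\nu_i(v))^2}{\nu_i(v)}\le12a\,\mathrm{Hel}^2(\nu_i,\pi_i).
$$

At any other index, the contribution is $-\ln(1-a)\le2a$, while $\mathrm{Hel}^2(\nu_i,\pi_i)\ge p(1-2^{-1/2})^2\ge p/12$. Hence

$$
\Lambda\le\frac{24a}{p}\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\pi_i).
$$

By convexity, conditioning on all of $B$ can only increase the last sum. The chain rule and (3) then bound it by $kg_k+I(B;Z)\le kg_k+\Lambda$. Thus $\Lambda\le(kg_k+\Lambda)/2$. Since $\Lambda$ is finite, (S2) follows. ∎

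*Proof of Theorem 5.1.* Take $p=\tfrac12(qD)^{-1/3}$. Lemma 5.2 and Proposition 3.6 give a faithful plan with

$$
\mathcal I+\rho\ln(qD)=O\!\left(\frac{n\ln^5(qD)}{p^2D}+nqp\ln\frac1p\right)=O\!\left(n\Big(\frac{q^2}D\Big)^{1/3}\ln^5(qD)\right).
$$

Apply Proposition 3.3. ∎

## 6 Related Work

**Revision and CoT.** Our model and motivating question come from Jiang et al. (2026) and Anonymous (2026). Lemma B.1 extends the latter's argument of forcing CoT symbols and bounding an affinity (their Lemma C.5). Arunachalam et al. (2026) also count individual revisions, in separations between quantum circuits and language models.

**Parallel unmasking.** Chen et al. (2025) and Lavenant & Zanella (2025) analyze random batches through information curves similar to $g_i$. The closest lower bounds are those of Wen et al. (2026) for permutations and codebook mixtures, which allow no extra writes. Lemma B.3 uses random codes of hidden rate, as do Chen & Wang (2026), and proves an affinity version of the $n/\log n$ bound of Wen et al. Anari et al. (2024; 2026) give sublinear-round samplers from conditional-marginal oracles, reaching $\widetilde O(\sqrt n)$ rounds by speculation. Their algorithms use external memory and discard proposals, whereas we charge for every extra token and leave computation free.

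**Information-theoretic tools.** Stable decompositions are in the spirit of the low-entropy decompositions of Austin (2020) and Eldan (2020). The conditional copy in Lemma 3.10 is the device of Zhang & Yeung (1998), and the seed compression is soft covering (Wyner, 1975; Han & Verdú, 1993). Lemma 3.5 draws on the familiar splitting of a mildly biased bit into a fair part and a residual part. Lemma 5.2 is an entropic analogue of Pajor's (1985) proof of the Sauer–Shelah lemma. Lemma C.1 follows the approach of Radhakrishnan's (1997) entropy bound for permanents.

## 7 Conclusion

With unrestricted computation and constant error, decoding in $3\le D\le cn/\log n$ rounds costs $\widetilde\Theta(n/D)$ extra writes in the worst case. On large vocabularies, those writes must include revisions: removing them can raise the cost to a constant fraction of the output length. This advantage follows from conditional independence within a round, so stronger predictors cannot remove it.

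The exact tradeoff without revision remains open. For binary targets, our bounds place the worst-case CoT budget between $\widetilde\Omega(n/D)$ and $\widetilde O(n/D^{1/3})$. It is also open when efficient predictors can attain Theorem 3.1.

## A Sampling with Few Extra Writes

### A.1 From plans to DLMs

*Proof of Proposition 3.3.*

**Tables.** Form a random table $\omega$ with the following independent entries, each drawn from the corresponding conditional law in the plan:

- A value of $A_t$ for each possible $\mathcal H_{t-1}$.
- A value of $X_{S_t}$ for each possible $(\mathcal H_{t-1},A_t,Y_{S_t})$.
- A value of $X$ for each possible final history.

Run the plan by looking up these values and drawing each draft from its prescribed product law. No entry is read twice. Thus, for random $\omega$, the run has the same law as the plan. If $Q_\omega$ is the law of $X$ given $\omega$, then $\mathbb E\,Q_\omega=P$.

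**Information in the table.** Given $\omega$, the vector $Y$ determines the run. Hence

$$
H(Y\mid\omega)=\sum_tH(Y_{S_t}\mid\mathcal H_{t-1},A_t).
$$

Put $\beta=\rho\ln(qD)+2n/D$. To predict a true symbol from its draft, assign probability $1-1/D$ to the draft and at least $1/(qD)$ to every other symbol. At undrafted positions, use the uniform law. The resulting cross-entropy bound is

$$
\sum_tH(X_{S_t}\mid\mathcal H_{t-1},A_t,Y_{S_t})+H(X\mid\mathcal H_T)\le\beta.
$$

Predicting each $Y_j$ from $X_j$ in the same way gives $H(Y\mid X)\le\beta$.

Expand $H(X)=I(X;\mathcal H_T)+H(X\mid\mathcal H_T)$ by the chain rule. We obtain

$$
H(X)\le\mathcal I+H(Y\mid\omega)+\beta\le\mathcal I+H(X\mid\omega)+2\beta.
$$

Therefore $I_0:=I(\omega;X)\le\mathcal I+2\beta$.

**A short list of tables.** Let $\iota=\ln(Q_\omega(X)/P(X))$. Since $\Pr[\iota<-u]\le e^{-u}$, we have $\mathbb E\,\iota^+\le I_0+1$. With $\theta=4(I_0+1)/\epsilon$, it follows that $\Pr[\iota>\theta]\le\epsilon/4$.

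Let $K_0$ be the least integer with $q^{K_0}\ge4e^\theta/\epsilon^2$. Draw $q^{K_0}$ independent tables, and let $\overline Q$ be the average of their output laws. Split each $Q_\omega(x)$ according to whether it exceeds $e^\theta P(x)$. The part that does not has second moment at most $e^\theta P(x)^2$. Using this variance bound for that part and the triangle inequality for the other gives

$$
\mathbb E\,d_{\rm TV}(\overline Q,P)\le\tfrac12\sqrt{e^\theta q^{-K_0}}+\Pr[\iota>\theta]\le\epsilon/2.
$$

Set $R=\lfloor4\rho/\epsilon\rfloor$. By Markov's inequality, more than $R$ drafts are wrong with probability at most $\epsilon/4$. We can therefore fix a list for which this probability plus $d_{\rm TV}(\overline Q,P)$ is at most $\epsilon$.

**The DLM.** Use $K_0$ CoT positions as a seed and one more as a termination flag. The first round fills the seed uniformly and thereby selects a table.

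In each later round, the policy replays the plan from the table and the visible drafts. It selects the first nonempty $S_t$ that is still masked, and the predictor draws its draft. The true values are available from the table, so no draft needs to be overwritten yet.

Once all stages are complete, one further round fills the remaining output positions with their values in $X$ and sets the flag. It also corrects the wrong drafts if there are at most $R$ of them. After the flag is set, the policy selects nothing.

This takes at most $D$ rounds, has error at most $\epsilon$, and uses $K_0+1=O((I_0+1)/\epsilon)$ CoT positions. A faithful plan causes no revisions. ∎

### A.2 Comparing the two dependence measures

*Proof of Lemma 3.7.* Let $\psi(r)=r\ln r-r+1$. We use the elementary inequality

$$
\psi(r)\le(2+\ln^+r)(\sqrt r-1)^2
$$

(cf. Birgé & Massart, 1998). To verify it, put $r=s^2$ and subtract the left side from the right. The difference vanishes at $s=1$. For $s\le1$, its derivative is $4(s-1-s\ln s)\le0$. For $s\ge1$, its derivative starts at zero and its second derivative is $6-4/s-2/s^2\ge0$.

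For $\mu_j(v)>0$, let $r_{jv}=\Pr[X_j=v\mid Z_1,\dots,Z_i]/\mu_j(v)$. Then $r_{jv}\le1/\mu_j(v)$, $\mathbb E\,r_{jv}=1$, and

$$
g_i=\frac1n\sum_{j,v}\mu_j(v)\,\mathbb E\,\psi(r_{jv}),\qquad \gamma_i=\frac1n\sum_{j,v}\mu_j(v)\,\mathbb E(\sqrt{r_{jv}}-1)^2.
$$

Put $\tau=(qD^2)^{-2}$. The pairs with $\mu_j(v)\ge\tau$ contribute at most $\ell\gamma_i$ to $g_i$. Every other pair satisfies

$$
\mu_j(v)\,\mathbb E\,\psi(r_{jv})\le\mu_j(v)\ln\frac1{\mu_j(v)}\le\sqrt\tau.
$$

Together, these pairs contribute at most $q\sqrt\tau=\eta$. ∎

## B The Lower Bound on Extra Writes

Call a write **auxiliary** unless it is the last write to an output position. A run has at most $K+R$ auxiliary writes. Its **revision profile** lists the number of revisions at each output position. There are at most $\binom{n+R}{R}$ profiles.

**Lemma B.1.** *The output law $Q$ of a $(D,K,R)$-DLM satisfies $\mathrm{Aff}(P,Q)\le\binom{n+R}{R}q^{K+R}\alpha_D(P)$.*

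*Proof.* Describe a run by its revision profile and its auxiliary symbols, listed by round and position and padded to length $K+R$. A description $s$ and an output $x$ determine at most one run.

Given $s$, a plain decoder can simulate the DLM. The profile tells it which writes are auxiliary. It reads those symbols from $s$ and draws the others from the original predictor. If the simulation becomes inconsistent with $s$, or would leave masks after round $D$, it fills the remaining positions arbitrarily in that round.

Let $Q_s$ be its output law. Forcing the auxiliary symbols only removes probability factors, so $Q(x)\le\sum_sQ_s(x)$. The claim follows from subadditivity of the square root. ∎

**Lemma B.2.** *For distributions on disjoint sets of positions, $\alpha_D(P\otimes P')=\alpha_D(P)\,\alpha_D(P')$.*

*Proof.* Set $\alpha_0=1$ if no positions remain, and $\alpha_0=0$ otherwise. Optimizing the first round gives

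$$
\alpha_D(P)=\sup_{S,\pi}\sum_{y}\sqrt{P_S(y)\pi(y)}\ \alpha_{D-1}(P\mid X_S=y),
$$

where $\pi$ is a product law on $V^S$ and the conditional law is on the remaining positions. For $P\otimes P'$, the set $S$, the law $\pi$, the marginal and the conditional law all split over the two blocks. By induction, the sum and its supremum factor. ∎

**Lemma B.3.** *There is an absolute constant $C$ such that, for all $D\ge3$ and $b=\lceil CD\ln D\rceil$, some distribution $P$ on $\{0,1\}^b$ has $\alpha_D(P)\le1/2$.*

*Proof.* We may assume that the decoder writes only bits. Restricting each predictor to $\{0,1\}$ and renormalizing cannot decrease the affinity.

**The target.** Identify a partial assignment $\sigma$ with its subcube, and let $|\sigma|$ be the number of assigned positions. For each $k\in[b]$, let $P_k$ be uniform on a list of $b^22^k$ independent uniform strings. For large $b$, a Chernoff bound and a union bound over the $3^b$ subcubes let us fix the lists so that

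$$
2^{-|\sigma|-1}\le P_k(\sigma)\le2^{1-|\sigma|}\qquad\text{whenever }|\sigma|\le k. \tag{7}
$$

It follows that every $\tau$ with $|\tau|\ge k$ and $P_k(\tau)>0$ satisfies

$$
b^{-2}2^{-k}\le P_k(\tau)\le2^{1-k}. \tag{8}
$$

Take $P=b^{-1}\sum_kP_k$.

**Crossing rounds.** Fix a plain decoder with output law $Q$, extending it arbitrarily to unreachable histories. Each $x$ determines a sequence of partial assignments. For each $k$, one round passes from some $\sigma$ to some $\tau$ with $|\sigma|<k\le|\tau|$. As $x$ varies, these subcubes $\sigma$ partition the cube, as do the subcubes $\tau$.

Call $x$ *$k$-good* if $P_k(x)>0$ and the ratio $Q/P_k$ lies in $[b^{-2},b^2]$ on both of its subcubes. In either partition, the cells where the ratio is too large have $P_k$-mass at most $b^{-2}$. Those where it is too small have $Q$-mass at most $b^{-2}$. Hence

$$
1-d_{\rm TV}(P,Q)\le\sum_k\sum_x\min\big(P_k(x)/b,Q(x)\big)\le\frac1b\sum_kP_k(k\text{-good})+\frac4b. \tag{9}
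$$

Let $\pi_\sigma$ be the product law used in the nonempty round that starts at $\sigma$, and let $\Delta_\sigma$ be its number of positions. If $x$ is $k$-good and $y$ is written in its crossing round, then $\pi_\sigma(y)=Q(\tau)/Q(\sigma)$. By (7) and (8),

$$
\frac{P_k(\tau)}{P_k(\sigma)}\le b^4\pi_\sigma(y),\qquad \Big|\ln\frac1{\pi_\sigma(y)}-(k-|\sigma|)\ln2\Big|\le7\ln b. \tag{10}
$$

**A round serves few rates.** Under $\pi_\sigma$, the variable $\ln(1/\pi_\sigma(y))$ is a sum of $\Delta_\sigma$ independent nonnegative terms $\zeta$, each with $\mathbb E\,e^{\zeta/2}\le\sqrt2$. Bernstein's inequality gives an absolute $C_1$ such that this sum is within

$$
w_\sigma=C_1\big(\sqrt{\Delta_\sigma\ln b}+\ln b\big)
$$

of its mean $H(\pi_\sigma)$, except with probability $b^{-5}$.

Say that $k$ *matches* $\sigma$ if $|(k-|\sigma|)\ln2-H(\pi_\sigma)|\le w_\sigma+7\ln b$. Only $O(w_\sigma)$ values of $k$ match $\sigma$. If $\sigma$ starts a crossing round for $k$ and $k$ does not match, then (10) shows that the $k$-good points of $\sigma$ have $P_k$-mass at most $P_k(\sigma)/b$. For matching pairs, use (7). This gives

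$$
\sum_kP_k(k\text{-good})\le1+O\Big(\sum_\sigma2^{-|\sigma|}w_\sigma\Big),
$$

where $\sigma$ ranges over the starts of nonempty rounds.

The last sum is the expected total of $w_\sigma$ along the sequence determined by a uniform $x$. That sequence has at most $D$ rounds, whose sizes sum to $b$. By Cauchy–Schwarz, the total is $O(\sqrt{Db\ln b}+D\ln b)$. For large enough $C$, the right side of (9) is therefore at most $1/8$. Now apply (1). ∎

## C The Lower Bound for Permutations

**Lemma C.1.** *Let $Y_i\sim\pi_i$ be independent symbols in $V$, for $i=1,\dots,k$ with $1\le k\le q$. Then*

$$
\mathbb E\Big[\mathbf 1[Y_1,\dots,Y_k\text{ distinct}]\prod_i\pi_i(Y_i)^{-1/q}\Big]\le(e^3q/k)^{k/q}.
$$

*Proof.* Denote the left side by $F$, and assume $F>0$. Let $\nu$ be the law on distinct tuples proportional to $\prod_i\pi_i(y_i)^{1-1/q}$. Let $\nu_i$ be its marginals, and put $\mathrm{TC}=\sum_iH(\nu_i)-H(\nu)$. Since cross-entropy is at least entropy,

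$$
\ln F=H(\nu)-\Big(1-\frac1q\Big)\sum_i\mathbb E_\nu\ln\frac1{\pi_i(Y_i)}\le\frac1q\sum_iH(\nu_i)-\mathrm{TC}. \tag{11}
$$

Under $\nu$, each symbol avoids all earlier ones, and those are distinct. The chain rule gives

$$
\mathrm{TC}\ge\sum_j\mathbb E_\nu\big[-\ln\big(1-\nu_j(\{Y_1,\dots,Y_{j-1}\})\big)\big]\ge\sum_v\sum_{i<j}\nu_i(v)\nu_j(v). \tag{12}
$$

Fix $v$, sort the numbers $\nu_i(v)$ as $a_0\ge\dots\ge a_{k-1}$, and put $s=k/q$. We have $a_0\ln(s/a_0)\le s$. For $j\ge1$, the bound $\ln x\le\frac32x^{1/3}$ and the weighted AM–GM inequality give

$$
a_j\ln\frac s{a_j}\le\frac32s^{1/3}a_j^{2/3}\le\frac q2\,ja_j^2+\sqrt{\frac s{qj}}.
$$

The square-root terms sum to at most $2s$, and $\sum_jja_j^2\le\sum_{i<j}a_ia_j$. Summing over $v$ and using (12), we obtain

$$
\sum_iH(\nu_i)\le k\ln(q/k)+3k+\frac q2\,\mathrm{TC}.
$$

Substitute this into (11). ∎

*Proof of Theorem 4.2.* Write $P=\mathrm{Perm}_{q,n}$, let $Q$ be the output law, and put $M=\binom{n+R}{R}$. For a run with output $X$, let $\Gamma$ be the product of the predictor probabilities of the final output writes. Let $\kappa$ be the corresponding product for auxiliary writes. The run has probability $\Gamma\kappa\le Q(X)$. Call it *valid* if every output block is a permutation.

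**Moment bounds.** Fix a revision profile $(r_j)$, and designate write number $r_j+1$ to each output position $j$. Whether a write is designated is known before its symbol is drawn.

Each undesignated write, with predictor $\pi$ and outcome $y$, gives a factor $1/(q\pi(y))$ of conditional expectation at most one. The product of these factors has expectation at most one. On runs with the fixed profile, it is at least $q^{-(K+R)}/\kappa$. Summing over profiles gives

$$
\mathbb E[1/\kappa]\le Mq^{K+R}. \tag{13}
$$

Next, suppose that round $t$ makes $k_t\ge1$ designated writes in a given block. Divide the random variable in Lemma C.1 for these writes by $(e^3q/k_t)^{k_t/q}$. The resulting factor has conditional expectation at most one, and factors for different blocks in a round are conditionally independent. Their product over all rounds and blocks thus has expectation at most one.

On runs with the fixed profile, each block has $\sum_tk_t=q$, and hence $\sum_tk_t\ln(q/k_t)\le q\ln D$. Summing over profiles gives

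$$
\mathbb E\big[\mathbf 1[\text{valid}]\,\Gamma^{-1/q}\big]\le M(e^3D)^{n/q}. \tag{14}
$$

**Comparison with the target.** The set $\{x:Q(x)>4P(x)\}$ has $P$-mass at most $1/4$. Since $d_{\rm TV}(P,Q)\le1/2$, its complement has $Q$-mass at least $1/4$. Every run ending in that complement is valid.

By (13), we have $1/\kappa\le8Mq^{K+R}$ with probability at least $7/8$. Also, $P(x)\le(q!)^{-n/q}\le(e/q)^n$. So with probability at least $1/8$, the run is valid and

$$
\Gamma\le32Mq^{K+R}(e/q)^n.
$$

Insert this into (14), take logarithms and multiply by $q$. The result is

$$
(K+R)\ln q+(q+1)\ln M\ge n\ln(q/D)-4n-q\ln8-\ln32.
$$

Since $2\le q\le n$, the right side is at least $n(\ln(q/D)-8)$. ∎
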